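\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\def\argmin{\mathop{\rm argmin}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{The Minimax Error of Every Kernel\\ Under Moment Bounded Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under covariate shift, kernel-based methods are known to reach the same rate, up to logarithmic factors, whether the importance ratio is uniformly bounded or only has a bounded second moment. This result assumes uniformly bounded eigenfunctions, and its lower bound is borrowed from the uniformly bounded case. We determine the minimax error in the moment bounded case, up to constants, for every bounded kernel, every target distribution and every confidence level $1-e^{-t}$. The result covers mean, quantile, Huber and logistic regression. It is governed by two quantities that measure the $\mathcal{L}^1$ geometry of the reproducing kernel Hilbert space, and it gives a necessary and sufficient replacement for the eigenfunction assumption. Without that assumption, the known rates fail by polynomial factors for Sobolev kernels with Beta targets and for polynomial kernels. With it, $t$ can multiply the effective dimension instead of adding to it. Thus one of the two logarithms in the bound of Feng, He, Wang, Wang and Zhang is necessary, and a smaller truncation level removes the other. Finally, adapting to unknown smoothness in $\mathcal{L}^2$-error costs a logarithm under a second moment bound, and only a constant under any higher moment bound.
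\end{abstract}

\section{Introduction}\label{sec:intro}

In learning under covariate shift, a predictor is trained on inputs from a source distribution and evaluated on inputs from a target distribution, while the law of the response given the input stays the same \citep{shimodaira}. The size of the shift is measured by the importance ratio $\phi$ of target to source. Two conditions are standard: the uniform bound $\phi\le\alpha$, and the moment bound $E_S[\phi^2]\le\beta^2$.

Feng, He, Wang, Wang and Zhang \citep{feng} study both conditions for convex Lipschitz losses over a reproducing kernel Hilbert space (RKHS). Suppose that the kernel has eigenvalues $\mu_j\lesssim j^{-2r}$ and uniformly bounded eigenfunctions under the target. In the moment bounded case, their truncated importance ratio weighted (TIRW) estimator has error
\begin{align}\label{eq:feng}
O\Big(\big(\beta^2\log^2 n/n\big)^{\frac{2r}{2r+1}}\Big)\quad\text{with probability at least } 1-n^{-c}.
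\end{align}
They compare this with the lower bound $(\alpha/n)^{2r/(2r+1)}$ of \citep{mpw}, whose hard instance has a uniformly bounded ratio. Such a lower bound cannot tell whether the logarithms or the eigenfunction assumption are needed.

We prove the lower bound that belongs to the moment bounded case, and we match it. The starting point is a step in the proof of Theorem 2 of \citep{feng}, where a Lipschitz loss is moved from target to source by the Cauchy--Schwarz inequality. For a function $g$, that step amounts to
\begin{align}\label{eq:cs}
E_T|g|\le\beta\,(E_S[g^2])^{1/2}.
\end{align}
There it leads to a slow rate. We show that the $\cL^1$ norm on the left is nevertheless the right object, because a worst-case source reveals no more about $g$ than this norm does.

\textbf{Our contributions.}
Theorem \ref{thm1} shows that the minimax error at confidence $1-e^{-t}$ has the order
\begin{align*}
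\inf_{\delta>0}\Big\{\delta^2+\frac{\beta^2}{n}\big(V_1(\delta)+t\,N_1(\delta)\big)\Big\}.
\end{align*}
Here $V_1(\delta)$ is the least squared norm of an integral operator from $\cL^1$ to $\cL^2$ that reproduces the unit ball of the RKHS to accuracy $\delta$, and $N_1(\delta)$ is the best constant in a Nash inequality for the RKHS. No condition is placed on the eigenvalues, the eigenfunctions or the target. The theorem also covers all higher moments of $\phi$. It has three consequences.
\begin{itemize}
\item At fixed confidence, the rate $n^{-2r/(2r+1)}$ is attainable if and only if $V_1(\delta)=O(\delta^{-1/r})$. This fails for Sobolev kernels with a Beta target whose density vanishes at an endpoint. It holds for some kernels whose eigenfunctions are as large as a bounded kernel allows.
\item In \eqref{eq:feng}, $\log^2n$ can be replaced by $\log n$ and by nothing smaller. So even with bounded eigenfunctions, the moment bounded case is strictly harder than the uniformly bounded case.
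\item Under a second moment bound, no estimator is rate optimal in expected $\cL^2$-error over two Sobolev balls at once. Under any higher moment bound such an estimator exists.
\end{itemize}

\textbf{Related work.} The closest results concern rates under covariate shift and minimax theory at high confidence.

\textbf{Rates under covariate shift.}
Ma, Pathak and Wainwright \citep{mpw} settle the uniformly bounded case for the squared loss, up to a logarithm. They also introduce the truncated kernel estimator for the moment bounded case under bounded eigenfunctions, with $\log^3n$ in place of $\log^2n$. Upper bounds under stronger moment conditions appear in \citep{gogolashvili,liu26}, and kernel generalized linear models are treated in \citep{weill}. For one fixed pair of distributions and the squared loss, the minimax expected error is described by a variational formula over prior covariances \citep{pwx,liu25}. Those formulas do not identify the worst source in a moment class or the dependence on the confidence level. To our knowledge, neither has been determined before.

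\textbf{Confidence and adaptation.}
We use the minimax quantiles studied in \citep{mvs}. In many examples there, the quantile splits into a risk term and a two-point term, and the latter goes back to the modulus of continuity of \citep{dl}. The logarithmic price of adaptation is classical for estimation at a point \citep{lepski,brownlow}, whereas adaptation in $\cL^2$-error is classically free \citep{ep}. Our proofs borrow several ideas. The change of density is a minimax argument of the kind used in Maurey's factorization theorem \citep{maurey}, combined with the hardest hyperrectangle idea of \citep{dlm}. The inequality defining $N_1$ is the super Poincar\'e form \citep{wang} of Nash's inequality \citep{nash}. The upper bound uses the classical one-step correction and Gaussian averaging over directions, in the spirit of \citep{cg}.

\textbf{Notation.} The letters $c$ and $C$ denote positive constants whose values may change. We write $\lesssim$ and $\asymp$ for inequality and equality up to such constants. For $a\in[1,\infty]$, $a'$ is the conjugate exponent. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\HS}$. To clip a function is to project its values onto $[-1,1]$.

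\section{Problem formulation}\label{sec:pro}

\subsection{Kernel, loss and labels}
Let $\cX$ be a standard Borel space. Let $K$ be a measurable kernel on $\cX$ with $\sup_xK(x,x)\le1$ and separable RKHS $\HK$. The true function $f^*$ lies in the unit ball $\cB$ of $\HK$, so $|f^*|\le1$. We observe $n$ independent pairs $(x_i,y_i)$ with $x_i$ drawn from the source $P^S$. For minimax statements, the law of $y$ given $x$ is $P_{f^*(x)}$, where $\{P_z:|z|\le1\}$ is a fixed family. The loss $L(y,z)\ge0$ is convex in $z$, and $L'$ is its right derivative in $z$.

\subsection{Measurement under the target distribution}
Fix a target $P^T$. We write $\|\cdot\|_p$ for the norm of $\cL^p(P^T)$, $\|\cdot\|_T=\|\cdot\|_2$, and $\|\cdot\|_S$ for the norm of $\cL^2(P^S)$. The target risk is $\cE_T^L(f)=E_T[L(y,f(x))]$. For a source $P^S$, the minimax error at confidence $1-e^{-t}$ is
\begin{align*}
Q(P^S;n,t)=\inf\Big\{\varepsilon>0:\ \text{some estimator has }\sup_{f^*\in\cB}P\big(\|\widehat f-f^*\|_T^2>\varepsilon\big)\le e^{-t}\Big\}.
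\end{align*}
The estimator may use $P^S$ and $P^T$. Our lower bounds therefore apply to all methods that use the true importance ratio.

Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $K$ in $\cL^2(P^T)$, of which we assume there is at least one, and let $\psi_j$ be orthonormal eigenfunctions. Put $d(\delta)=\#\{j:\mu_j>\delta^2\}$.

\subsection{Classes of shifts and importance ratio correction}
For $a\in[1,\infty]$, let $\cS_a(B)$ be the set of sources for which $\phi=dP^T/dP^S$ exists and $\|\phi\|_a\le B$. Since $E_T[\phi^a]=E_S[\phi^{a+1}]$, the two cases of \citep{feng} are the endpoints:
\begin{itemize}
\item[(i)] $\cS_\infty(\alpha)$ is the uniformly bounded case;
\item[(ii)] $\cS_1(\beta^2)$ is the moment bounded case.
\end{itemize}
Our object is $Q_a(B,n,t)=\sup_{P^S\in\cS_a(B)}Q(P^S;n,t)$. We also consider the TIRW estimator
\begin{align}\label{eq:tirw}
\widehat f^{\phi}=\argmin_{f\in\HK}\ \frac1n\sum_{i=1}^n\min\{\phi(x_i),\gamma\}\,L(y_i,f(x_i))+\lambda\|f\|_K^2 .
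\end{align}

\section{Main results}\label{sec:main}

For $k\in\cL^2(P^T\otimes P^T)$, define
\begin{align*}
T_kg(x)=\int k(x,x')g(x')\,dP^T(x'),\quad s_k(x')=\int k(x,x')^2\,dP^T(x),\quad \Delta(k)=\sup_{g\in\cB}\|g-T_kg\|_T .
\end{align*}
Throughout, $p=2a/(a+1)\in[1,2]$. The two quantities that determine the minimax error are
\begin{align*}
V_a(\delta)&=\inf\big\{\|s_k\|_{a'}:\ \Delta(k)\le\delta\big\},\\
N_a(\delta)&=\min\big\{N\ge0:\ \|g\|_T^2\le\delta^2\|g\|_K^2+N\|g\|_p^2\ \text{ for all }g\in\HK\big\}.
\end{align*}
Both are nonincreasing in $\delta$ and depend only on $K$ and $P^T$. In the moment bounded case $p=1$, and $\|s_k\|_\infty$ is the squared norm of $T_k$ from $\cL^1$ to $\cL^2$. We also use the maximal leverage
\begin{align*}
G(\delta)=\sup_{x\in\cX}\ \sup_{0\ne g\in\HK}\frac{g(x)^2}{\|g\|_T^2+\delta^2\|g\|_K^2}\le\delta^{-2}.
\end{align*}

\begin{prop}\label{prop1}
For all $a$ and $\delta$, we have $d(2\delta)/4\le V_a(\delta)\le G(\delta)$ and $N_a(\sqrt2\delta)\le2V_a(\delta)$. Moreover, $V_\infty(\delta)\le d(\delta)$ and $N_\infty(\delta)\le1$. If $|\psi_j|\le M$ for all $j$, then $V_a(\delta)\le M^2d(\delta)$ and $N_a(\delta)\le(M^2d(\delta))^{1/a}$, with the convention $0^0=0$.
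\end{prop}

We use two assumptions on the loss, one at a time.

\medskip
\noindent\textbf{Assumption 1}: There are a constant $c_1\ge1$ and a measurable function $\kappa:[-1,1]\to[1/c_1,c_1]$ such that, for all $z,z'\in[-1,1]$ and $y\sim P_z$,
\begin{align*}
&\KL(P_z,P_{z'})\le c_1(z'-z)^2, && E\big[L(y,z')-L(y,z)\big]\ge(z'-z)^2/c_1,\\
&E\Big[\sup_{|u|\le1}L'(y,u)^2\Big]\le c_1, && \big|E[L'(y,z')]-\kappa(z')(z'-z)\big|\le c_1(z'-z)^2 .
\end{align*}

\noindent\textbf{Assumption 2}: The function $L(y,\cdot)$ is $c_L$-Lipschitz on $[-4,4]$. There are $c_0,u>0$ such that $\cE_T^L(f)-\cE_T^L(f^*)\ge c_0\|f-f^*\|_T^2$ whenever $\|f-f^*\|_T\le u$ and $\|f-f^*\|_K\le3$.
\medskip

Assumption 2 is the part of the loss conditions of \citep{feng} that is used in the proof of \eqref{eq:feng}. Both assumptions hold for the check and Huber losses with suitably centered Gaussian noise, for logistic regression, and for the squared loss with labels $\pm2$ of mean $z$. In each case, the second derivative of $z'\mapsto E_{y\sim P_z}[L(y,z')]$ is positive and Lipschitz in $(z,z')$, and one takes $\kappa(z)$ to be its value at $z'=z$. Assumption 1 also holds for the squared loss with Gaussian noise. It does not cover the hinge loss.

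\subsection{Minimax error for a general kernel}

Define
\begin{align*}
\Psi_a(\tau,t)=\inf_{\delta>0}\big\{\delta^2+\tau\big(V_a(\delta)+tN_a(\delta)\big)\big\}.
\end{align*}

\begin{thm}\label{thm1}
Under Assumption 1, there are $c,C>0$ depending only on $c_1$ such that, for every $K$ and $P^T$ and all $a\in[1,\infty]$, $B\ge2$, $n\ge1$ and $t\ge2$,
\begin{align}\label{eq:main}
c\,\Psi_a(1/n,t)\le Q_a(B,n,t)\le C\,\Psi_a(B/n,t).
\end{align}
If $K(x_0,x_0)=0$ for some $x_0\in\cX$, then also
\begin{align}\label{eq:mainB}
Q_a(B,n,t)\ge c\,\Psi_a(B/n,t).
\end{align}
\end{thm}

Since $\Psi_a(B/n,t)\le B\,\Psi_a(1/n,t)$, the bounds in \eqref{eq:main} match for every fixed $B$. The point $x_0$ is needed only for the sharp dependence on $B$, where the source must have a place to waste its mass. Some such condition is necessary, since no shift affects the constant kernel. For any kernel, one may apply \eqref{eq:mainB} to the subspace $\{g\in\HK:g(x_0)=0\}$.

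\begin{rem}\label{rem1}
(i) Theorem \ref{thm1} also holds with the excess risk $\cE_T^L(\widehat f)-\cE_T^L(f^*)$ in place of $\|\widehat f-f^*\|_T^2$.
(ii) The minimax expected error satisfies the same bounds with $t=2$.
(iii) The hard source may be chosen independently of $n$, in the following sense. Given $t_n\ge2$ and $\varepsilon_n\to0$, there is one $P^S\in\cS_a(2)$ with $Q(P^S;n,t_n)\ge\varepsilon_n\Psi_a(1/n,t_n)$ for infinitely many $n$.
\end{rem}

For $a=\infty$ and $t=2$, Proposition \ref{prop1} turns Theorem \ref{thm1} into the eigenvalue formula $\inf_\delta\{\delta^2+\alpha d(\delta)/n\}$ of \citep{mpw}. For $a=1$, it gives the exact condition under which the same rate survives.

\begin{cor}\label{cor1}
Under Assumption 1, fix $\beta^2\ge2$, $t\ge2$ and $r>1/2$. Then $Q_1(\beta^2,n,t)=O(n^{-2r/(2r+1)})$ as $n\to\infty$ if and only if $V_1(\delta)=O(\delta^{-1/r})$ as $\delta\to0$.
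\end{cor}

Bounded eigenfunctions give this condition by taking $T_k$ to be a spectral projection. The condition itself allows any $k$, and the functions $k(x,\cdot)$ need not belong to $\HK$. Section \ref{sec:ex} shows that this freedom can change the exponent of $n$.

\subsection{Minimax error for bounded eigenfunctions}

The \emph{sine kernel} with eigenvalues $\{\mu_j\}$, where $\sum_j\mu_j\le1/2$, is $K(x,x')=\sum_j\mu_j\psi_j(x)\psi_j(x')$ on $[0,1]$, with $\psi_j(x)=\sqrt2\sin(\pi jx)$ and the uniform target. For $\mu_j\asymp j^{-2r}$, its RKHS is a Sobolev space with zero boundary conditions.

\begin{cor}\label{cor2}
Under Assumption 1, for every sine kernel and all $a\in[1,\infty]$, $B\ge2$, $n\ge1$ and $t\ge2$,
\begin{align}\label{eq:sine}
Q_a(B,n,t)\asymp\inf_{\delta>0}\Big\{\delta^2+\frac Bn\big(d(\delta)+t\,d(\delta)^{1/a}\big)\Big\}.
\end{align}
In particular, if $\mu_j\asymp j^{-2r}$ and $Bt\le n$, then
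\begin{align}\label{eq:sob}
Q_a(B,n,t)\asymp\Big(\frac Bn\Big)^{\frac{2r}{2r+1}}+\Big(\frac{Bt}n\Big)^{\frac{2r}{2r+1/a}} .
\end{align}
The upper bounds hold, with an extra factor $M^2$, for every kernel with $|\psi_j|\le M$.
\end{cor}

The complexity is thus $d+t$ in the uniformly bounded case and $d\cdot t$ in the moment bounded case. The reason is that a second moment bound lets the ratio be of order $\beta^2d$ on one cell of target mass $1/d$. The error on this cell is then as large as the error on all other cells together, so the total error does not concentrate. At $t=\log n$ and fixed $B$, the second term of \eqref{eq:sob} dominates for large $n$ if and only if $a=1$.

The same proof gives \eqref{eq:sine} for Walsh eigenfunctions, which meet the normalization $M=1$ of \citep{feng}. Next we show that the TIRW estimator attains this limit for the whole loss family of \citep{feng}, once the truncation level $\sqrt{n\beta^2}$ is lowered. The proof is a modification of theirs.

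\begin{thm}\label{thm2}
Under Assumption 2, let $P^S\in\cS_1(\beta^2)$ and $t\ge1$. Let $0<\delta\le u$ satisfy
\begin{align*}
\delta^2\ge C\,(c_L/c_0)^2\,\beta^2\,t\,G(\delta)/n,
\end{align*}
where $C$ is a universal constant. Set $\gamma=\sqrt{n\beta^2/t}$ and $\lambda=c_0\delta^2/2$ in \eqref{eq:tirw}. Then, with probability at least $1-e^{-t}$,
\begin{align*}
\|\widehat f^\phi-f^*\|_T^2\le\delta^2\qquad\text{and}\qquad\cE_T^L(\widehat f^\phi)-\cE_T^L(f^*)\le c_0\delta^2 .
\end{align*}
\end{thm}

If the Mercer expansion holds pointwise with $|\psi_j|\le M$, then $G(\delta)\le M^2\sum_j\mu_j/(\mu_j+\delta^2)$. For the three kernel classes of \citep{feng}, this sum is $O(d(\delta))$ as $\delta\to0$. Table \ref{tab1} lists the resulting rates.

\begin{table}[h]
\centering
\caption{Errors at confidence $1-n^{-c}$ for large $n$. The minimax columns are the exact orders \eqref{eq:sine} for sine kernels. Theorem \ref{thm2} attains the middle column for all kernels with bounded eigenfunctions.}
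\label{tab1}
\medskip
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lccc}
\toprule
& Uniformly bounded case & \multicolumn{2}{c}{Moment bounded case}\\
\cmidrule(r){2-2}\cmidrule(r){3-4}
Kernel class & Minimax error & Minimax error & Bound in \citep{feng}\\
\midrule
Finite rank $D$ & $\frac{\alpha(D+\log n)}{n}$ & $\frac{\beta^2D\log n}{n}$ & $\frac{\beta^2D\log^2n}{n}$\\
$\mu_j\asymp j^{-2r}$ & $(\frac{\alpha}{n})^{\frac{2r}{2r+1}}$ & $(\frac{\beta^2\log n}{n})^{\frac{2r}{2r+1}}$ & $(\frac{\beta^2\log^2n}{n})^{\frac{2r}{2r+1}}$\\
$\mu_j\asymp e^{-Cj\log j}$ & $\frac{\alpha\log n}{n}$ & $\frac{\beta^2\log^2n}{n\log\log n}$ & $\frac{\beta^2\log^3n}{n}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Adaptation to unknown smoothness}

By Remark \ref{rem1}(ii), the minimax expected error has no logarithm when $r$ is known. The logarithm returns when $r$ is unknown. Fix $1/2<r_1<r_2$. Let $\cB_i$ be the unit ball of the sine kernel with $\mu_j=j^{-2r_i}/(2\sum_ll^{-2r_1})$, so that $\cB_2\subset\cB_1$. Put $\theta_i=2r_i/(2r_i+1)$.

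\begin{thm}\label{thm3}
Under Assumption 1, fix $B\ge2$.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, some $P^S\in\cS_1(B)$ has the following property. Every estimator with $E\|\widehat f\|_T^2\le n^{-\theta_1-\varepsilon}$ at $f^*=0$ satisfies
\begin{align*}
\sup_{f^*\in\cB_1}E\|\widehat f-f^*\|_T^2\ge c\,(\log n/n)^{\theta_1}.
\end{align*}
\item[(ii)] For every $P^S\in\cS_a(B)$ there is one estimator whose expected error on $\cB_i$, for both $i=1$ and $i=2$, is $O((\log n/n)^{\theta_i})$ if $a=1$ and $O(n^{-\theta_i})$ if $a>1$. The constants do not depend on $P^S$.
\end{itemize}
\end{thm}

An estimator that is optimal on $\cB_2$, even up to logarithms, meets the premise of (i). So no rule for tuning $\lambda$ and $\gamma$ is rate optimal on both balls in the moment bounded case. This includes importance weighted cross validation with the true ratio.

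\section{Examples}\label{sec:ex}

We now evaluate Theorem \ref{thm1} for kernels outside the eigenfunction assumption. Assumption 1 is in force, and $\beta^2,t\ge2$. The calculations are in Section \ref{A.5}.

\subsection{Standard kernels on an interval}

\noindent\textbf{Example 1} (Sobolev kernel, Beta target). Let $\HK$ be norm-equivalent to the Sobolev space $H^r[0,1]$, with $r\ge1$ an integer. Let $P^T=\mathrm{Beta}(b_1,b_2)$ with $b_1,b_2\ge1$, and put $b=\max(b_1,b_2)$. The density is bounded, so $\mu_j\lesssim j^{-2r}$. Nevertheless, for $\beta^2t\le n$,
\begin{align*}
Q_1(\beta^2,n,t)\asymp\big(\beta^2t/n\big)^{\frac{2r+b-1}{2r+2b-1}} .
\end{align*}
The exponent is below $2r/(2r+1)$ for every $b>1$, and it tends to $1/2$ as $b\to\infty$. For $r=1$ and the $\mathrm{Beta}(3,6)$ target that appears in the simulations of \citep{feng}, it is $7/13$ instead of $2/3$.

\medskip
\noindent\textbf{Example 2} (polynomial kernel). Let $K(x,x')=((1+xx')/2)^{D-1}$ on $[-1,1]$, with $D\ge3$ and the uniform target. The rank is $D$. Once $\beta^2t/n$ is below a threshold depending on $D$,
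\begin{align*}
Q_1(\beta^2,n,t)\asymp\beta^2\,t\,D^2/n,
\end{align*}
with constants independent of $D$. In the uniformly bounded case the error is $O(\alpha(D+t)/n)$.

\medskip
In both examples $N_1\asymp G$ for small $\delta$. Hence the estimator of Theorem \ref{thm2} attains these rates for large $n$ under Assumption 2.

\subsection{Two kernels with the same spectrum and leverage}

Sup-norm conditions, such as the embedding property of \citep{fs}, are the usual substitute for bounded eigenfunctions. They amount to bounds on $G$, and they do not determine the rate.

\medskip
\noindent\textbf{Example 3.} Let $x=(\sigma,l)\in\{-1,1\}^{\mathbb N}\times\mathbb N$. Under $P^T$, the $\sigma_j$ are independent uniform signs, and $l$ is independent of them with $P(l=j)=q_j\propto j^{-2r}$, $r>1/2$. Let $K^{(i)}=\sum_jq_j\psi_j^{(i)}\otimes\psi_j^{(i)}$, where
\begin{align*}
\psi_j^{(1)}(x)=\sigma_j\Big(\frac12+\frac{I_{\{l=j\}}}{2q_j}\Big)^{1/2},\qquad \psi_j^{(2)}(x)=\sigma_j\Big(\frac{I_{\{l=j\}}}{q_j}\Big)^{1/2}.
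\end{align*}
Both kernels have $K(x,x)=1$, eigenvalues $q_j$, $\|\psi_j\|_\infty\asymp j^r$ and $G(\delta)\asymp\delta^{-2}$. Yet for fixed $\beta$ and $t$,
\begin{align*}
Q_1\asymp n^{-\frac{2r}{2r+1}}\ \text{ for }K^{(1)},\qquad Q_1\asymp n^{-1/2}\ \text{ for }K^{(2)}.
\end{align*}

\section{Conclusion}

The minimax error under moment bounded covariate shift is determined by $V_1$ and $N_1$. This settles how far the TIRW bounds of \citep{feng} can be improved in two directions. With bounded eigenfunctions, $\log^2n$ improves to $\log n$ and no further. Without them, the polynomial rate remains attainable exactly when $V_1(\delta)=O(\delta^{-1/r})$.

The estimator behind the upper bound of Theorem \ref{thm1} uses both input distributions and the curvature $\kappa$, and we do not claim that it is computationally efficient. For losses that satisfy only Assumption 2, we prove the upper bound of Theorem \ref{thm2}, which has the order of $\Psi_1$ when $N_1\asymp G$. The exact error under Assumption 2 alone, for kernels such as $K^{(1)}$, remains open. We have also not addressed the exact rate of the unweighted estimator.

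\begin{thebibliography}{99}\small
\bibitem{bousquet} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.}, 334, 2002.
\bibitem{brownlow} L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.}, 24, 1996.
\bibitem{cg} O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.
\bibitem{dllo} L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44, 2016.
\bibitem{dl} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19, 1991.
\bibitem{dlm} D. L. Donoho, R. C. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.}, 18, 1990.
\bibitem{ep} S. Efromovich and M. Pinsker. A learning algorithm for nonparametric filtering. \emph{Autom. Remote Control}, 1984.
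\bibitem{fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39, 1953.
\bibitem{feng} X. Feng, X. He, C. Wang, C. Wang and J. Zhang. Towards a unified analysis of kernel-based methods under covariate shift. \emph{NeurIPS}, 2023. arXiv:2310.08237.
\bibitem{fs} S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.}, 21, 2020.
\bibitem{gogolashvili} D. Gogolashvili, M. Zecchin, M. Kanagawa, M. Kountouris and M. Filippone. When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020, 2023.
\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35, 1990.
\bibitem{liu26} R.-R. Liu, J. Fan, L. Shi and Z.-C. Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.
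\bibitem{liu25} Y. Liu, H. Zhang, Q. Chen and C. Fang. Optimal algorithms in linear regression under covariate shift: on the importance of precondition. arXiv:2502.09047, 2025.
\bibitem{mpw} C. Ma, R. Pathak and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{Ann. Statist.}, 51, 2023.
\bibitem{mvs} T. Ma, K. A. Verchand and R. J. Samworth. High-probability minimax lower bounds. arXiv:2406.13447, 2024.
\bibitem{maurey} B. Maurey. Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque}, 11, 1974.
\bibitem{nash} J. Nash. Continuity of solutions of parabolic and elliptic equations. \emph{Amer. J. Math.}, 80, 1958.
\bibitem{pwx} R. Pathak, M. J. Wainwright and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.}, 52, 2024.
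\bibitem{shimodaira} H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{J. Statist. Plann. Inference}, 90, 2000.
\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{wang} F.-Y. Wang. Functional inequalities for empty essential spectrum. \emph{J. Funct. Anal.}, 170, 2000.
\bibitem{weill} N. Weill and K. Wang. Pseudo-labeling for unsupervised domain adaptation with kernel GLMs. arXiv:2603.19422, 2026.
\end{thebibliography}

\appendix

\section{Technical proofs}

Sections \ref{A.1} and \ref{A.2} prove the lower and upper bounds of Theorem \ref{thm1}, followed by Remark \ref{rem1}. Section \ref{A.3} proves Theorem \ref{thm2}. Section \ref{A.4} proves Proposition \ref{prop1}, the corollaries and Theorem \ref{thm3}. Section \ref{A.5} treats the examples. We write $(P_n-P)\xi$ for the sample mean of $\xi$ minus its source expectation, and we use four standard facts.

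\begin{itemize}
\item[(F1)] \emph{Minimax theorem} \citep{fan}. Let $U$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $F:U\times Y\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_U\sup_YF=\sup_Y\min_UF$.
\item[(F2)] \emph{Testing inequalities} \citep{tsybakov}. For laws $P,P'$ with $\KL=\KL(P,P')$ and any event $A$,
\begin{align*}
|P(A)-P'(A)|\le\sqrt{\KL/2},\quad P(A)+P'(A^c)\ge\tfrac12e^{-\KL},\quad P(A)\log\tfrac1{P'(A)}\le\KL+\log2 .
\end{align*}
\item[(F3)] \emph{Symmetrization and contraction} \citep{lt}. Let $g$ range over a subset of the ball of radius $R$ in an RKHS whose kernel is at most $\Gamma$ on the diagonal. Suppose that $\xi(x,y,0)=0$, and that $\xi(x,y,\cdot)$ is $\ell(x,y)$-Lipschitz on an interval containing $0$ and all values $g(x)$. Then
\begin{align*}
E\sup_g\big|(P_n-P)\,\xi(x,y,g(x))\big|\le4R\sqrt{\Gamma\,E_S[\ell^2]/n}.
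\end{align*}
\item[(F4)] \emph{Talagrand's inequality} \citep{bousquet}. Let $Z=\sup_\xi|(P_n-P)\xi|$ over a separable class with $|\xi|\le U$ and $E_S[\xi^2]\le\zeta^2$. Then $Z\le2E[Z]+C(\zeta\sqrt{t/n}+Ut/n)$ with probability at least $1-e^{-t}$.
\end{itemize}

\subsection{Proof of the lower bounds in Theorem \ref{thm1}}\label{A.1}

Let $\mathcal W$ be the convex set of bounded measurable functions $w\ge1$ with $\|w\|_a\le2$. Write $[g]_w^2=E_T[g^2/w]$. For $\tau>0$, put
\begin{align*}
\Psi^V=\inf_{\delta>0}\{\delta^2+\tau V_a(\delta)\},\qquad\Psi^N=\inf_{\delta>0}\{\delta^2+\tau tN_a(\delta)\}.
\end{align*}
Since $V_a$ and $N_a$ are nonincreasing, using the larger of two values of $\delta$ gives $\Psi_a(\tau,t)\le\Psi^V+\Psi^N$.

The first lemma is the main step. It turns a large value of either quantity into a weight $w$ and functions that are large under $P^T$ but small under $w^{-1}P^T$.

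\begin{lem}\label{lem1}
(i) There are $w\in\mathcal W$ and $u_1,\ldots,u_m\in\HK$, orthogonal in $\cL^2(P^T)$, such that
\begin{align*}
\sum_j\|u_j\|_K^2\le1,\qquad\max_j\,[u_j]_w^2\le\tau,\qquad\sum_j\|u_j\|_T^2\ge\Psi^V/2 .
\end{align*}
(ii) There are $w\in\mathcal W$ and $g\in\cB$ such that $[g]_w^2\le\tau t$ and $\|g\|_T^2\ge\Psi^N/3$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem1}.} Each claim is trivial if the corresponding infimum is zero, so we assume that it is positive.

(i) Let $\mathcal O$ be the convex set of positive semidefinite operators on $\HK$ of finite rank and trace at most one. Each has the form $\Omega=\sum_{j\le m}g_j\otimes g_j$ with $\sum_j\|g_j\|_K^2\le1$. Define
\begin{align*}
F(k;\Omega,w)=\sum_j\|g_j-T_kg_j\|_T^2+\tau E_T[ws_k].
\end{align*}
The sum is the trace of $\Omega$ against a bounded operator depending on $k$, so $F$ is well defined and affine in $(\Omega,w)$. It is convex and continuous in $k\in\cL^2(P^T\otimes P^T)$, hence weakly lower semicontinuous. Take $\Omega$ of rank one, and take $w=1+w_0$ with $w_0\ge0$ bounded and $\|w_0\|_a\le1$. This shows that, for every $k$,
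\begin{align*}
\sup_{\Omega,w}F(k;\Omega,w)\ge\Delta(k)^2+\tau\|s_k\|_{a'}\ge\Psi^V .
\end{align*}
We have $F(0;\Omega,w)\le1$ and $F(k;\Omega,w)\ge\tau\|k\|_{\cL^2}^2$. So the infimum over $k$ may be restricted to the weakly compact ball $\tau\|k\|_{\cL^2}^2\le1$. By (F1), there is one pair $(\Omega,w)$ with $F(k;\Omega,w)\ge\Psi^V/2$ for all $k$.

Applying an orthogonal $m\times m$ matrix to $(g_1,\ldots,g_m)$ leaves $\Omega$ unchanged. We may thus assume that $E_T[g_ig_j/w]=\nu_jI_{\{i=j\}}$ with $\nu_j\ge0$. Choose
\begin{align*}
k(x,x')=\sum_j\frac{g_j(x)\,g_j(x')}{(\tau+\nu_j)\,w(x')}.
\end{align*}
Then $g_j-T_kg_j=\tau g_j/(\tau+\nu_j)$ and $E_T[ws_k]=\sum_j\nu_j\|g_j\|_T^2/(\tau+\nu_j)^2$. Hence
\begin{align*}
\frac{\Psi^V}2\le F(k;\Omega,w)=\sum_j\frac{\tau}{\tau+\nu_j}\|g_j\|_T^2 .
\end{align*}
Put $u_j=\{\tau/(\tau+\nu_j)\}^{1/2}g_j$. The two sums in (i) satisfy the required bounds, and the matrix $(E_T[u_iu_j/w])_{ij}$ is at most $\tau I$. These three properties are invariant under orthogonal transformations of $(u_1,\ldots,u_m)$. One more such transformation makes the $u_j$ orthogonal in $\cL^2(P^T)$.

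(ii) Let $\delta^2=\Psi^N/3$. Then $\tau tN_a(\delta)\ge2\Psi^N/3>\delta^2$. By the definition of $N_a$, some $g\in\HK$ satisfies
\begin{align*}
\|g\|_T^2>\delta^2\big\{\|g\|_K^2+\|g\|_p^2/(\tau t)\big\}.
\end{align*}
Rescale $g$ so that the expression in braces equals one. Let $w=1+(|g|/\|g\|_p)^{2-p}$ if $a<\infty$, and $w=2$ if $a=\infty$. For finite $a$ we have $(2-p)a=p$, so $w\in\mathcal W$ in all cases. Finally, $[g]_w^2\le\|g\|_p^{2-p}E_T|g|^p=\|g\|_p^2\le\tau t$. \done

The next lemma converts these functions into lower bounds, by the methods of Assouad and Le Cam. Put $\eta=1/(20\sqrt{c_1})$.

\begin{lem}\label{lem2}
Let $P^S$ be any source and let $t\ge2$.

(i) If $u_1,\ldots,u_m$ are orthogonal in $\cL^2(P^T)$, $\sum_j\|u_j\|_K^2\le1$ and $n\|u_j\|_S^2\le2$ for all $j$, then $Q(P^S;n,t)\ge\eta^2\sum_j\|u_j\|_T^2/10$.

(ii) If $g\in\cB$ and $n\|g\|_S^2\le2t$, then $Q(P^S;n,t)\ge\eta^2\|g\|_T^2/4$.
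\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem2}.} (i) Assume $U=\sum_j\|u_j\|_T^2>0$. Draw independent uniform signs $\sigma_j$, and put $f_\sigma=\eta\sum_j\sigma_ju_j$. Generate the labels from the clipped version of $f_\sigma$, which equals $f_\sigma$ when $f_\sigma\in\cB$. If $\sigma$ and $\sigma'$ differ only in coordinate $j$, the two sample laws have divergence at most $4c_1\eta^2n\|u_j\|_S^2\le1/50$. By (F2), their total variation distance is at most $0.1$.

Given an estimator, let $\widehat\sigma_j\in\{-1,1\}$ be the sign of $E_T[\widehat fu_j]$, and let $H=\sum_j\|u_j\|_T^2I_{\{\widehat\sigma_j\ne\sigma_j\}}$. Orthogonality gives $\|\widehat f-f_\sigma\|_T^2\ge\eta^2H$. Each sign is missed with probability at least $0.45$, so $E[H]\ge0.45U$. Since $H\le U$, it follows that $P(H>U/10)\ge0.35$. Also $E\|f_\sigma\|_K^2\le\eta^2$, so $P(f_\sigma\notin\cB)\le0.01$. Hence, for some $\sigma$ with $f_\sigma\in\cB$, the error exceeds $\eta^2U/10$ with probability at least $0.34>e^{-t}$.

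(ii) The sample laws under $f^*=\eta g$ and $f^*=0$ have divergence at most $2c_1\eta^2t=t/200$. By (F2), under one of them $\|\widehat f-f^*\|_T\ge\eta\|g\|_T/2$ has probability at least $e^{-t/200}/4$. This exceeds $e^{-t}$ for $t\ge2$. \done

\noindent\textbf{Proof of the lower bounds.} Given $w\ge1$ with $\|w\|_a\le2$, we build a source. For \eqref{eq:main}, take $\tau=1/n$ and
\begin{align}\label{eq:source}
P^S=w^{-1}P^T/E_T[w^{-1}].
\end{align}
Jensen's inequality gives $1/2\le E_T[w^{-1}]\le1$. So $\phi\le w$ and $\|g\|_S^2\le2[g]_w^2$.

For \eqref{eq:mainB}, take $\tau=B/n$. Let $P^S$ be $(2/B)w^{-1}P^T$ plus the remaining mass placed at $x_0$. Then $\phi\le Bw/2$. Every $g\in\HK$ vanishes at $x_0$, so $\|g\|_S^2=(2/B)[g]_w^2$.

In both cases $P^S\in\cS_a(B)$ and $n\|g\|_S^2\le2[g]_w^2/\tau$. Lemmas \ref{lem1} and \ref{lem2} now give
\begin{align*}
Q_a(B,n,t)\ge\eta^2\max(\Psi^V,\Psi^N)/20\ge\eta^2\Psi_a(\tau,t)/40 . \tag*{$\blacksquare$}
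\end{align*}

\subsection{Proof of the upper bound in Theorem \ref{thm1}}\label{A.2}

We first estimate one linear functional of $f^*$, and then a finite vector of them. The theorem follows by choosing the vector well. The nonlinearity of the loss enters only in the first step.

\begin{lem}\label{lem3}
For every $v\in\cL^2(P^S)$ and $s\ge1$, there is an estimator $\widehat\theta(v)$ such that, for all $f^*\in\cB$,
\begin{align*}
P\big(|\widehat\theta(v)-E_S[vf^*]|>C_1\|v\|_S\sqrt{s/n}\big)\le e^{-s},
\end{align*}
where $C_1$ depends only on $c_1$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem3}.} By scaling, assume $\|v\|_S=1$. Consider a block of $2m$ observations. Let $\widetilde f$ be the unique minimizer over $\cB$ of
\begin{align*}
\frac1m\sum_{i\le m}|v(x_i)|\,L(y_i,f(x_i))+m^{-1/2}\|f\|_K^2 .
\end{align*}
Comparing with $f^*$ and using the growth condition in Assumption 1, we get
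\begin{align*}
c_1^{-1}E_S\big[|v|(\widetilde f-f^*)^2\big]\le2\sup_{f\in\cB}\big|(P_m-P)\,|v|\{L(y,f)-L(y,0)\}\big|+m^{-1/2}.
\end{align*}
Apply (F3) with $\ell=|v(x)|\sup_{|u|\le1}|L'(y,u)|$, for which $E_S[\ell^2]\le c_1$. The right side then has expectation at most $C/\sqrt m$. Now set
\begin{align*}
\widetilde\theta=E_S[v\widetilde f]-\frac1m\sum_{i=m+1}^{2m}v(x_i)\,\frac{L'(y_i,\widetilde f(x_i))}{\kappa(\widetilde f(x_i))}.
\end{align*}
Condition on $\widetilde f$. By Assumption 1, the bias of $\widetilde\theta$ for $E_S[vf^*]$ is at most $c_1^2E_S[|v|(\widetilde f-f^*)^2]$ in absolute value, and its variance is at most $c_1^3/m$. Hence $E|\widetilde\theta-E_S[vf^*]|\le C/\sqrt m$. The error therefore exceeds $4C/\sqrt m$ with probability at most $1/4$.

Let $J=\lceil8s\rceil$. If $n\ge2J$, take the median of $\widetilde\theta$ over $J$ disjoint blocks, with $m=\lfloor n/(2J)\rfloor\ge n/(4J)$. Hoeffding's inequality bounds the failure probability by $e^{-J/8}\le e^{-s}$. If $n<2J$, the estimator $0$ suffices, because $|E_S[vf^*]|\le1$. \done

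\begin{lem}\label{lem4}
For every bounded linear map $A:\cL^2(P^S)\to\mathbb R^m$ and $t\ge2$, there is an estimator $\widehat\theta$ such that, for all $f^*\in\cB$, with probability at least $1-e^{-t}$,
\begin{align*}
|\widehat\theta-Af^*|\le8C_1\big(\|A\|_{\HS}+\sqrt t\,\|A\|\big)/\sqrt n .
\end{align*}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem4}.} For each $z\in\mathbb R^m$, apply Lemma \ref{lem3} with $v=A^*z$ and $s=4t$. The construction is jointly measurable in $z$ and the data. Call $z$ \emph{bad} for $\theta\in\mathbb R^m$ if
\begin{align*}
|\widehat\theta(A^*z)-\langle\theta,z\rangle|>2C_1\|A^*z\|_S\sqrt{t/n}.
\end{align*}
Call $\theta$ \emph{feasible} if its bad set has standard Gaussian measure at most $e^{-t}/10$. By Fubini's theorem, the bad set of $Af^*$ has expected measure at most $e^{-4t}$. So $Af^*$ is feasible except with probability $10e^{-3t}\le e^{-t}$.

It remains to bound the diameter of the feasible set. Let $\theta\ne\theta'$ be feasible. Write a standard Gaussian vector as $Z=\xi\,(\theta-\theta')/|\theta-\theta'|+Z^\perp$, with $\xi\sim N(0,1)$ independent of $Z^\perp$. We have $E\|A^*Z^\perp\|_S^2\le\|A\|_{\HS}^2$. Therefore the event
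\begin{align*}
\sqrt t\le|\xi|\le\sqrt t+1,\qquad\|A^*Z^\perp\|_S\le2\|A\|_{\HS}
\end{align*}
has probability at least $\frac34\sqrt{2/\pi}\,e^{-t-1}>e^{-t}/5$. It thus contains a point $z$ that is bad for neither $\theta$ nor $\theta'$. At this point,
\begin{align*}
\sqrt t\,|\theta-\theta'|\le|\langle\theta-\theta',z\rangle|\le4C_1\sqrt{t/n}\,\big(2\sqrt t\,\|A\|+2\|A\|_{\HS}\big).
\end{align*}
The feasible set is closed by Fatou's lemma, hence compact. Let $\widehat\theta$ be a measurable selection from it, and let $\widehat\theta=0$ if it is empty. \done

\noindent\textbf{Proof of the upper bound.} Fix $P^S\in\cS_a(B)$, $\delta>0$ and $V>V_a(\delta)$. Put $N=N_a(\delta)$. We construct two operators from $\cL^2(P^S)$ to $\cL^2(P^T)$ that reproduce $\cB$ to accuracy $\delta$. One has a small Hilbert--Schmidt norm, and the other has a small operator norm.

Choose $k$ with $\Delta(k)\le\delta$ and $\|s_k\|_{a'}\le V$. Let $A_1f(x)=\int k(x,x')\phi(x')f(x')\,dP^S(x')$. Then $A_1=T_k$ on $\HK$, and H\"older's inequality gives
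\begin{align*}
\|A_1\|_{\HS}^2=E_S[\phi^2s_k]=E_T[\phi s_k]\le BV .
\end{align*}

Since $p/(2-p)=a$, H\"older's inequality also gives the general form of \eqref{eq:cs},
\begin{align*}
\|g\|_p^2\le\|\phi\|_a\,E_T[g^2/\phi]\le B\|g\|_S^2 .
\end{align*}
So $\|g\|_T^2\le\delta^2\|g\|_K^2+BN\|g\|_S^2$ on $\HK$. The map $(\delta g,\sqrt{BN}g)\mapsto g$ is therefore a contraction from a subspace of $\HK\oplus\cL^2(P^S)$ to $\cL^2(P^T)$. Extend it to a contraction $(h,f)\mapsto U_1h+U_2f$ on the whole space, and put $A_2=\sqrt{BN}U_2$. Then $\|A_2\|^2\le BN$, and $\|g-A_2g\|_T=\delta\|U_1g\|_T\le\delta$ on $\cB$.

Let $\Pi$ project onto the leading $\lfloor t\rfloor$ left singular vectors of $A_1$, or onto all of them if there are fewer. Then $\|(I-\Pi)A_1\|^2\le BV/t$. The operator $A=\Pi A_2+(I-\Pi)A_1$ satisfies
\begin{align*}
\|A\|_{\HS}^2\le B(tN+V),\qquad t\|A\|^2\le B(tN+V),\qquad\sup_{g\in\cB}\|g-Ag\|_T\le\sqrt2\,\delta .
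\end{align*}
It is compact, and $\|g\|_S\le1$ on $\cB$. After composing $A$ with a finite rank orthogonal projection, the three bounds still hold with $2\delta$ in the last one. Lemma \ref{lem4} now gives an estimator with $\|\widehat f-f^*\|_T^2\le C\{\delta^2+B(V+tN)/n\}$ with probability at least $1-e^{-t}$. Let $V\downarrow V_a(\delta)$ and take the infimum over $\delta$. \done

\noindent\textbf{Proof of Remark \ref{rem1}.} (i) For $y\sim P_z$, let $R(z')=E[L(y,z')-L(y,z)]$. This convex function is minimized at $z$, because $E[L'(y,z)]=0$. So clipping an estimator increases neither its excess risk nor its $\cL^2$-error. For $|z'|\le1$, Assumption 1 and convexity give
\begin{align*}
(z'-z)^2/c_1\le R(z')\le(z'-z)E[L'(y,z')]\le3c_1(z'-z)^2 .
\end{align*}
The two errors are therefore equivalent for clipped estimators.

(ii) The lower bound follows from Markov's inequality. For the upper bound, we combine confidence levels as in \citep{lepski,dllo}. Let $\rho=C\Psi_a(B/n,2)$, and note that $\Psi_a(\tau,s)\le s\Psi_a(\tau,2)$. For $s=2,\ldots,J$, Theorem \ref{thm1} gives a clipped estimator $\widehat f_s$ with $\|\widehat f_s-f^*\|_T^2\le s\rho$ except with probability $e^{-s}$. Output $\widehat f_j$ for the least $j$ such that $\|\widehat f_j-\widehat f_s\|_T\le2\sqrt{s\rho}$ for all $s\ge j$.

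For each $s$, all of $\widehat f_s,\ldots,\widehat f_J$ succeed with probability at least $1-2e^{-s}$. In that case $j\le s$, and the squared error is at most $9s\rho$. The squared error never exceeds $4$, so its expectation is at most $C\rho+8e^{-J}$. Let $J\to\infty$.

(iii) Let $w_n$ be the weight from Lemma \ref{lem1} for the larger of $\Psi^V$ and $\Psi^N$, at $\tau=1/n$ and $t=t_n$. Choose $n_1<n_2<\cdots$ with $\varepsilon_{n_i}\le4^{-i}$. Use the source \eqref{eq:source} with $w=\sum_i2^{-i}w_{n_i}$. Then $[g]_w^2\le2^i[g]_{w_{n_i}}^2$. Multiply the functions from Lemma \ref{lem1} by $2^{-i/2}$ and apply Lemma \ref{lem2}. This gives $Q(P^S;n_i,t_{n_i})\ge c\,2^{-i}\Psi_a(1/n_i,t_{n_i})$, which proves the claim for large $i$. \done

\subsection{Proof of Theorem \ref{thm2}}\label{A.3}

Let $\Theta=\{f:\|f-f^*\|_T\le\delta,\ \|f-f^*\|_K\le3\}$. Write $\ell_f=L(y,f(x))-L(y,f^*(x))$ and $\phi_\gamma=\min(\phi,\gamma)$. With the squared norm $\|g\|_T^2+\delta^2\|g\|_K^2$, the space $\HK$ is an RKHS whose kernel is at most $G(\delta)$ on the diagonal. The set $\Theta-f^*$ lies in its ball of radius $\sqrt{10}\delta$. Hence $|\ell_f|\le h:=c_L\delta\sqrt{10G(\delta)}$ on $\Theta$.

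By (F3), $E\sup_\Theta|(P_n-P)\phi_\gamma\ell_f|\le4h\beta/\sqrt n$. Apply (F4) with $U=h\gamma$ and $\zeta=h\beta$. Truncation changes each expectation by at most $hE_S[(\phi-\gamma)_+]\le h\beta^2/\gamma$. Thus, with probability at least $1-e^{-t}$,
\begin{align*}
Z:=\sup_{f\in\Theta}\big|P_n\phi_\gamma\ell_f-E_T[\ell_f]\big|\le Ch\Big(\beta\sqrt{\frac tn}+\frac{\gamma t}n+\frac{\beta^2}\gamma\Big)=3Ch\beta\sqrt{\frac tn}\le\frac{c_0\delta^2}4 .
\end{align*}
The last step is the condition on $\delta$.

Work on this event, and let $J$ be the objective in \eqref{eq:tirw}. If $f\in\Theta$ and $\|f-f^*\|_T=\delta$, then $J(f)-J(f^*)\ge c_0\delta^2-Z-\lambda>0$. If $f\in\Theta$ and $\|f-f^*\|_K=3$, then $\|f\|_K\ge2$, so $J(f)-J(f^*)\ge-Z+3\lambda>0$. Every segment from $f^*$ to a point outside $\Theta$ contains a point of one of these two kinds. Since $J$ is convex, $\widehat f^\phi\in\Theta$. Finally, $J(\widehat f^\phi)\le J(f^*)$ bounds the excess risk by $Z+\lambda\le c_0\delta^2$. \done

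\subsection{Proofs of Proposition \ref{prop1}, the corollaries and Theorem \ref{thm3}}\label{A.4}

\noindent\textbf{Proof of Proposition \ref{prop1}.} Suppose that $\Delta(k)\le\delta$. Since $\sqrt{\mu_j}\psi_j\in\cB$, we have $\|T_k\psi_j\|_T\ge1-\delta/\sqrt{\mu_j}\ge1/2$ for $j\le d(2\delta)$. Hence $\|s_k\|_{a'}\ge\|s_k\|_1=\|T_k\|_{\HS}^2\ge d(2\delta)/4$. Since $1/p+1/(2a')=1$, we also have
\begin{align*}
\|g\|_T\le\delta\|g\|_K+E_T\big[s_k^{1/2}|g|\big]\le\delta\|g\|_K+\|s_k\|_{a'}^{1/2}\|g\|_p .
\end{align*}
Squaring gives $N_a(\sqrt2\delta)\le2V_a(\delta)$.

Let $\Sigma$ be the operator on $\HK$ with $\langle g,\Sigma h\rangle_K=E_T[gh]$, and let $K_x=K(x,\cdot)$. Take $k(x,x')=\langle K_x,(\Sigma+\delta^2)^{-1}K_{x'}\rangle_K$. Then $T_kg=(\Sigma+\delta^2)^{-1}\Sigma g$, so $\Delta(k)=\|\delta^2\Sigma^{1/2}(\Sigma+\delta^2)^{-1}\|\le\delta/2$. Also $s_k(x)\le k(x,x)\le G(\delta)$. Thus $V_a\le G$.

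Finally, let $\Pi$ be the projection onto the first $d=d(\delta)$ eigenfunctions. It satisfies $\|g-\Pi g\|_T\le\delta\|g\|_K$, and its kernel has $s_k=\sum_{j\le d}\psi_j^2$. This gives the remaining bounds on $V_a$. The bound $N_\infty\le1$ is immediate. If $|\psi_j|\le M$, then $\|\Pi g\|_\infty\le M\sqrt d\,\|\Pi g\|_T$. Interpolating between $\cL^2$ and $\cL^\infty$, and using $1-2/p'=1/a$, we obtain
\begin{align*}
\|\Pi g\|_T^2\le\|g\|_p\|\Pi g\|_{p'}\le(M\sqrt d)^{1/a}\|g\|_p\|\Pi g\|_T .
\end{align*}
Together with $\|g\|_T^2=\|g-\Pi g\|_T^2+\|\Pi g\|_T^2$, this gives the bound on $N_a$. \done

\noindent\textbf{Proof of Corollary \ref{cor1}.} For fixed $\beta$ and $t$, Theorem \ref{thm1} and the bound $N_1(\sqrt2\delta)\le2V_1(\delta)$ give
\begin{align}\label{eq:fixed}
Q_1(\beta^2,n,t)\asymp\inf_{\delta>0}\{\delta^2+V_1(\delta)/n\}.
\end{align}
Sufficiency follows by taking $\delta=n^{-r/(2r+1)}$. Conversely, the stated rate gives, for each $n$, some $\delta_n\le Cn^{-r/(2r+1)}$ with $V_1(\delta_n)\le Cn^{1/(2r+1)}$. For small $\delta$, take the least $n$ with $Cn^{-r/(2r+1)}\le\delta$. Then $V_1(\delta)\le V_1(\delta_n)\lesssim\delta^{-1/r}$. \done

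\noindent\textbf{Proof of Corollary \ref{cor2}.} The sine kernel has $K(0,0)=0$. By Theorem \ref{thm1} and Proposition \ref{prop1}, it suffices to show that $N_a(\delta)\gtrsim d^{1/a}$ when $d=d(2\delta)\ge1$. Let $m=\lceil d/2\rceil$, and define
\begin{align*}
g(x)=\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)\sin(\pi(m+j)x)=\sin(\pi mx)\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)\cos(\pi jx).
\end{align*}
The last sum is the Fej\'er kernel, which is nonnegative and has integral one over $[0,1]$. So $\|g\|_1\le1$. The $2m-1$ coefficients add up to $m$, so $\|g\|_T^2\ge m/4\ge d/8$. The interpolation inequality $\|g\|_p\le\|g\|_1^{1/a}\|g\|_T^{1-1/a}$ then gives $\|g\|_T^2/\|g\|_p^2\ge d^{1/a}/8$.

The function $g$ lies in the span of $\psi_1,\ldots,\psi_d$, so $\delta^2\|g\|_K^2\le\|g\|_T^2/4$. Therefore
\begin{align}\label{eq:Nlow}
N_a(\delta)\ge\tfrac3{32}\,d(2\delta)^{1/a}.
\end{align}
This proves \eqref{eq:sine}. Balancing $\delta^2$ against each of the other two terms gives \eqref{eq:sob}.

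For the Walsh version, let $\cX=\{-1,1\}^{\mathbb N}\cup\{x_0\}$, with the uniform target on the cube. Take the Walsh functions in Paley order, extended by zero at $x_0$. Use $g=\sum_{j\le2^k}\psi_j$ with $2^k\le d<2^{k+1}$. This is $2^k$ times the indicator of a set of mass $2^{-k}$, so again $\|g\|_1=1$ and $\|g\|_T^2\ge d/8$. \done

\noindent\textbf{Proof of Theorem \ref{thm3}.} (i) Take $a=1$, $\tau=1/n$ and $t=\varepsilon\log n$. By Lemma \ref{lem1}(ii), \eqref{eq:source} and \eqref{eq:Nlow}, there are $P^S\in\cS_1(B)$ and $g\in\cB_1$ with $n\|g\|_S^2\le2t$ and $\|g\|_T^2\ge c(\log n/n)^{\theta_1}$. Let $A$ be the event $\|\widehat f\|_T\ge\eta\|g\|_T/2$.

Under $f^*=0$, Markov's inequality bounds the probability of $A$ by $n^{-\varepsilon}=e^{-t}$ for large $n$. Under $f^*=\eta g$, the last inequality of (F2) bounds it by $1/200+(\log2)/t\le1/2$. The expected error at $f^*=\eta g$ is therefore at least $\eta^2\|g\|_T^2/8$.

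(ii) Apply \eqref{eq:sob} with $t=\log n$. For large $n$, it gives clipped estimators $\widehat f_i$ whose squared error on $\cB_i$ is at most
\begin{align*}
\rho_i=C\big\{n^{-\theta_i}+(\log n/n)^{\frac{2r_i}{2r_i+1/a}}\big\},
\end{align*}
except with probability $1/n$. Note that $\rho_2\le\rho_1$. Following \citep{lepski}, output $\widehat f_2$ if $\|\widehat f_1-\widehat f_2\|_T\le2\sqrt{\rho_1}$, and output $\widehat f_1$ otherwise. With probability at least $1-2/n$, the squared error is at most $9\rho_1$ on $\cB_1$ and at most $\rho_2$ on $\cB_2$. It never exceeds $4$, so the expected error on $\cB_i$ is $O(\rho_i)$. For $a>1$, the second term of $\rho_i$ is of smaller order than the first. \done

\subsection{Calculations for the examples}\label{A.5}

\noindent\textbf{Example 1.} Let $I\subset[0,1]$ be an interval of length $h$, with middle third $I'$. Taylor's formula and the equivalence of norms on polynomials of degree below $r$ give
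\begin{align*}
\sup_Ig^2\le C\Big(h^{-1}\int_{I'}g^2+h^{2r-1}\int_I(g^{(r)})^2\Big).
\end{align*}
The target density is at least $ch^{b-1}$ on $I'$. With $\delta_h^2=h^{2r+b-1}$, it follows that $G(\delta_h)\le Ch^{-b}$ for all $h\le1$.

For the lower bound, assume $b=b_1$ by symmetry. Let $g(x)=\chi(x/h)$ for a nonzero smooth $\chi$ supported in $(0,1/2)$. Then $\|g\|_T^2\asymp\|g\|_1\asymp h^b$ and $\|g\|_K^2\lesssim h^{1-2r}$. So $N_1(c\delta_h)\gtrsim h^{-b}$ for a small constant $c$, and this holds already on the subspace $\{g:g(1)=0\}$.

Choose $h^{2r+2b-1}=\beta^2t/n$. Proposition \ref{prop1} and \eqref{eq:main} give $Q_1\lesssim\delta_h^2$. Applying \eqref{eq:mainB} to the subspace gives $Q_1\gtrsim\min\{\delta_h^2,\beta^2th^{-b}/n\}=\delta_h^2$.

\medskip
\noindent\textbf{Example 2.} The RKHS consists of the polynomials of degree below $D$. The orthonormal Legendre polynomial of degree $j$ is bounded by $\sqrt{2j+1}$, so $G(\delta)\le\sum_{j<D}(2j+1)=D^2$ for all $\delta$. Letting $\delta\to0$ gives the upper bound.

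Let $m$ be the largest even integer with $2(m-1)\le D-1$, so that $m\asymp D$. Define a polynomial of degree $2(m-1)$ by
\begin{align*}
g(\cos\omega)=\Big(\frac{\sin(m\omega/2)}{m\sin(\omega/2)}\Big)^4,\qquad0\le\omega\le\pi .
\end{align*}
Then $g(-1)=0$ and $0\le g\le\min\{1,(\pi/(m\omega))^4\}$, while $g\ge(2/\pi)^4$ for $\omega\le\pi/m$. Since $dP^T=\frac12\sin\omega\,d\omega$, we get $\|g\|_1\lesssim m^{-2}\lesssim\|g\|_T^2$. Hence $N_1(\delta)\gtrsim D^2$ on the subspace $\{g:g(-1)=0\}$ whenever $\delta^2\le\|g\|_T^2/(2\|g\|_K^2)$. The lower bound follows from \eqref{eq:mainB}.

\medskip
\noindent\textbf{Example 3.} Both systems are orthonormal, and the claims on $K(x,x)$ and $\|\psi_j\|_\infty$ follow from the definitions. Testing $g=\sqrt{q_j}\psi_j$ at a point with $l=j$ gives $G(\delta)\ge1/(2q_j+2\delta^2)$. Letting $j\to\infty$ shows that $G(\delta)\asymp\delta^{-2}$ for both kernels.

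For $K^{(1)}$, write $x'=(\sigma',l')$ and take
\begin{align*}
k(x,x')=\sum_{j\le d(\delta)}\psi_j^{(1)}(x)\,\sigma_j'/\|\psi_j^{(1)}\|_1 .
\end{align*}
We have $E_T[\sigma_j\psi_i^{(1)}]=I_{\{i=j\}}\|\psi_j^{(1)}\|_1$. So $T_k$ agrees on $\HK$ with the projection onto the first $d(\delta)$ eigenfunctions, and $\Delta(k)\le\delta$. Since $\|\psi_j^{(1)}\|_1^2\ge1/2$, we have $s_k\le2d(\delta)$. With Proposition \ref{prop1}, this gives $V_1(\delta)\asymp\delta^{-1/r}$ for small $\delta$.

For $K^{(2)}$, the function $g=\sigma_jI_{\{l=j\}}$ has $\|g\|_K=1$ and $\|g\|_T^2=\|g\|_1=q_j$. For small $\delta$, take the largest $j$ with $q_j\ge2\delta^2$. Then $N_1(\delta)\ge1/(2q_j)\gtrsim\delta^{-2}$, and Proposition \ref{prop1} gives $V_1(\delta)\asymp\delta^{-2}$. Both rates now follow from \eqref{eq:fixed}. \done

\end{document}
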